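# A square-root limit on the independence of the two trust regions in SQP methods without a penalty function or a filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP method of Zhu and Pu [Comput. Appl. Math., 31 (2012), pp. 407–432] gives the normal step $n$ and the tangential step $t$ separate radii $\Delta^c$ and $\Delta^f$. Its theory assumes that every step is at most a constant times the smaller radius. We replace this assumption by $\|t\|\le\varphi(\Delta^c)$ and $\|n\|\le\psi(\Delta^f)$, where $\varphi,\psi$ are nondecreasing and $\varphi(r)/r$ is nonincreasing. Under the other hypotheses of Zhu and Pu, subsequential global convergence is guaranteed if and only if $\liminf_{r\to0}\varphi(r)^2/r=0$ and $\psi(0+)=0$. For $\varphi(r)=r^\alpha$ with $\frac12<\alpha<1$ and $\psi(0+)=0$, the worst-case number of successful iterations needed to reach either a fixed infeasibility level or an $\epsilon$-stationary point of the infeasibility is of order exactly $\epsilon^{-2\alpha/(2\alpha-1)}$. The lower bound holds for every acceptance rule and every rule for $\Delta^c$, provided that the method caps the infeasibility, keeps $\Delta^f$ above a floor, and takes full tangential steps for a linear model.

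**Mathematical subject classification:** 65K05, 90C30, 90C55, 90C60.

**Key words:** equality constrained optimization, trust-region, SQP, global convergence, lower bound.

## 1 Introduction

This paper concerns trust-region methods for the problem
$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$
with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\le n$.

Composite-step methods, e.g., Byrd, Schnabel, and Shultz [2] and Omojokun [11], build the trial step $s_k$ from a normal step $n_k$ and a tangential step $t_k$. When no penalty function is used, as in filter methods [6], trust cylinders [1] and funnels [8, 9], the models of $f$ and $c$ are tested separately. It is then natural to give them separate radii $\Delta_k^f$ and $\Delta_k^c$.

The existing analyses tie these radii together linearly. Gould and Toint [8] (see also [7]) confine a composite step to the smaller trust region. Curtis, Robinson, and Samadi [5] use the radius $\min(\kappa\Delta_k^c,\Delta_k^f)$. Zhu and Pu [14] compute each component in its own trust region, but they assume that
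$$\|s_k\|\le\kappa_s\min(\Delta_k^c,\Delta_k^f)\quad\text{for all }k, \tag{1.2}$$
where $\kappa_s$ is a theoretical constant that the algorithm does not enforce. Separate stepsizes for the two components also appear in stochastic SQP methods [12, 13], where they serve to shorten the tangential step. We are not aware of an analysis of couplings looser than linear, or of a lower bound for them.

We ask how far (1.2) can be weakened, and replace it by
$$\|t_k\|\le\varphi(\Delta_k^c),\qquad \|n_k\|\le\psi(\Delta_k^f). \tag{1.3}$$
Here $\varphi,\psi$ are positive and nondecreasing, and $\varphi(r)/r$ is nonincreasing. Under the remaining hypotheses of [14], the convergence theorem of that paper survives if and only if
$$\liminf_{r\to0}\frac{\varphi(r)^2}{r}=0\qquad\text{and}\qquad\lim_{r\to0}\psi(r)=0 \tag{1.4}$$
(Theorems 1 and 2). Thus the normal step may be tied to $\Delta^f$ arbitrarily weakly, while the tangential step meets a barrier at $\sqrt{\Delta^c}$. With no coupling, the method stalls on an open set of starting points of a textbook problem, even for the parameters used in [14].

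The cost of a loose coupling is measured by
$$\omega(\epsilon)\triangleq\sup\{r\in(0,\hat\Delta] : \varphi(r)^2\le\epsilon r\},\qquad \sup\emptyset=0, \tag{1.5}$$
where $\hat\Delta$ is the largest radius allowed. Suppose that (1.4) holds and that $\varphi(r)\ge8r$ for small $r$. Then the worst-case number of successful iterations needed to obtain $\|c\|\le\frac12$ or $\|\nabla\frac12\|c\|^2\|\le\epsilon$ is $1/(\epsilon\,\omega(\epsilon))$, up to constant factors outside and inside $\omega$ (Theorem 4). The familiar order $\epsilon^{-2}$ [3, 13] is retained only by linear couplings.

The lower bound is not peculiar to [14]. Theorem 3 proves it for a linear objective and one convex quadratic constraint, whatever the rules for accepting steps and choosing $\Delta^c$. It requires a cap on the infeasibility, a floor on $\Delta^f$, and full tangential steps for the linear model.

That a tangential step of length $r$ creates a violation of order $r^2$ is classical, and underlies the Maratos effect [10]. Our radius estimates follow the usual pattern of [4, Chapter 6], and the interpolation in Theorem 4 is in the spirit of Cartis, Gould, and Toint [3].

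Section 2 states the algorithm and Section 3 proves its convergence. Section 4 gives the examples of failure, Section 5 treats complexity, and Section 6 concludes.

## 2 The algorithm

The algorithm is that of [14], with (1.3) enforced in place of the assumption (1.2).

**2.1 Step computation.** Let $h(x)=\frac12\|c(x)\|^2$. We write $c_k$, $A_k$, $g_k$ for the constraint value, the Jacobian and $\nabla f$ at $x_k$. The columns of $Z_k$ form an orthonormal basis of the null space of $A_k$. For a symmetric matrix $B_k$, put
$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TB_ks,$$
$$v_k=\|c_k\|,\qquad \pi_k=\|Z_k^Tg_k\|,\qquad \chi_k=\|Z_k^T(g_k+B_kn_k)\|,$$
with $\pi_k=\chi_k=0$ if the null space is trivial.

Throughout, $\varphi,\psi:(0,\hat\Delta]\to(0,\infty]$ are nondecreasing and $\varphi(r)/r$ is nonincreasing. The choice $\varphi=\psi\equiv\infty$ means no coupling. The working radii are
$$r_k^n=\min(\Delta_k^c,\psi(\Delta_k^f)),\qquad r_k^t=\min(\Delta_k^f,\varphi(\Delta_k^c)). \tag{2.1}$$
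For constants $\kappa_n>0$ and $\kappa_c,\kappa_f,\kappa_t\in(0,1)$, the step $s_k=n_k+t_k$ satisfies $\|n_k\|\le\min(r_k^n,\kappa_nv_k)$, $\|t_k\|\le r_k^t$, and
$$\tfrac12v_k^2-\tfrac12\|c_k+A_kn_k\|^2\ge\kappa_c\|A_k^Tc_k\|\min\Big(\frac{\|A_k^Tc_k\|}{1+\|A_k^TA_k\|},r_k^n\Big), \tag{2.2}$$
$$\delta_k^{f,t}\triangleq m_k(x_k+n_k)-m_k(x_k+s_k)\ge\kappa_f\chi_k\min\Big(\frac{\chi_k}{1+\|B_k\|},r_k^t\Big), \tag{2.3}$$
$$\|c_k+A_ks_k\|^2\le(1-\kappa_t)v_k^2+\kappa_t\|c_k+A_kn_k\|^2. \tag{2.4}$$
By (2.2) and (2.4), the quantity $\delta_k^c\triangleq h(x_k)-\frac12\|c_k+A_ks_k\|^2$ satisfies
$$h(x_k)\ge\delta_k^c\ge\kappa_t\kappa_c\|A_k^Tc_k\|\min\Big(\frac{\|A_k^Tc_k\|}{1+\|A_k^TA_k\|},r_k^n\Big). \tag{2.5}$$

We speak of *exact steps* when $n_k$ is the least-norm minimizer of $\|c_k+A_kn\|$ over $\|n\|\le r_k^n$, and $t_k$ minimizes $m_k(x_k+n_k+t)$ subject to $A_kt=0$ and $\|t\|\le r_k^t$. We speak of *exact Hessians* when $B_k$ is the Hessian of the Lagrangian at $x_k$ with the least-squares multiplier.

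**2.2 Step acceptance.** The $h$-set $H_k$ consists of $l\ge2$ numbers $H_{k,1}\ge\dots\ge H_{k,l}$. Initially they all equal some $u\ge\max(1,h(x_0))$. The following tests are used:
$$h(x_k)=0,\quad h(x_k+s_k)\le H_{k,1}; \tag{2.6}$$
$$h(x_k)>0,\quad h(x_k+s_k)\le\beta h(x_k); \tag{2.7}$$
$$h(x_k)>0,\quad f(x_k+s_k)\le f(x_k)-\gamma h(x_k+s_k),\quad h(x_k+s_k)\le\beta H_{k,2}; \tag{2.8}$$
$$\chi_k>0,\quad \delta_k^f\triangleq f(x_k)-m_k(x_k+s_k)\ge\zeta\delta_k^{f,t}. \tag{2.9}$$
They divide the iterations into three types.

- **$f$-type.** One of (2.6)–(2.8) holds, and so does (2.9). The iteration is successful if $\rho_k^f\triangleq(f(x_k)-f(x_k+s_k))/\delta_k^f\ge\eta$.
- **$h$-type.** One of (2.6)–(2.8) holds, but (2.9) does not. The iteration is always successful.
- **$c$-type.** All of (2.6)–(2.8) fail. The iteration is successful if $\delta_k^c>0$ and $h(x_k)-h(x_k+s_k)\ge\eta\delta_k^c$.

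An *update* of the $h$-set replaces $H_{k,1}$ by $h_k^+=(1-\theta)h(x_k)+\theta h(x_{k+1})$ and sorts the entries again.

**2.3 The algorithm.** We write $\tau$ for the parameter $\tau_2$ of [14].

**Algorithm 1.**

**Step 0:** Choose $x_0$, $B_0$, $0<\gamma<\beta<1$, $\theta,\zeta,\eta,\tau\in(0,1)$, $\tau_1\ge1$, and $0<\bar\Delta<\Delta_0^c,\Delta_0^f<\hat\Delta$.

**Step 1:** Stop if $x_k$ is first order critical ($v_k=\pi_k=0$) or infeasible stationary ($A_k^Tc_k=0$, $c_k\ne0$). Otherwise compute $s_k$ and determine the type of the iteration.

**Step 2:** (Success) Set $x_{k+1}=x_k+s_k$ and choose $B_{k+1}$. Multiply $\Delta^f$ by $\tau_1$ if the type is $f$, and $\Delta^c$ by $\tau_1$ if the type is $c$. Project both radii onto $[\bar\Delta,\hat\Delta]$. Update the $h$-set if the type is $h$ or $c$.

**Step 3:** (Failure) Keep $x_k$, $B_k$ and $H_k$. If the type is $f$, multiply $\Delta^f$ by $\tau$. If the type is $c$, multiply $\Delta^c$ by $\tau$ when $c_k\ne0$, and multiply $\Delta^f$ by $\tau$ when $c_k=0$ or $\Delta_k^f>\bar\Delta$.

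**Step 4:** Increase $k$ by one and return to Step 1.

**Remarks.** i) By the triangle inequality, a run of the method of [14] that satisfies (1.2) is a run of Algorithm 1 with $\varphi(r)=\psi(r)=(1+\kappa_s)r$.

ii) A *stage* is a maximal sequence of consecutive iterations in which only the last, if there is one, is successful. Every stage starts with both radii in $[\bar\Delta,\hat\Delta]$. Every failure multiplies at least one radius by $\tau$. Since $\varphi(\tau r)\ge\tau\varphi(r)$, we have $r_{k+1}^t\ge\tau r_k^t$ after a failure.

## 3 Global convergence

We keep the assumptions of [14].

**Assumptions A**

**A1.** $f$ and $c$ are twice differentiable.

**A2.** There is a constant $\kappa_B$ such that $1+\max\{\|g_k\|,\|B_k\|,\|A(\xi)\|,\|\nabla^2c_i(\xi)\|,\|\nabla^2f(\xi)\|\}\le\kappa_B$ for all $k$, $i$ and $\xi\in[x_k,x_k+s_k]$.

**A3.** $f\ge f_{\rm low}>-\infty$ on $\{x:h(x)\le u\}$.

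**A4.** There are $\kappa_h,\kappa_\sigma>0$ such that $\sigma_{\min}(A(x))\ge\kappa_\sigma$ whenever $h(x)\le\kappa_h$.

Since $\|s_k\|\le2\hat\Delta$, A1 and A2 give a constant $L\ge1$ such that
$$|f(x_k+s_k)-m_k(x_k+s_k)|\le L\|s_k\|^2,\qquad\|c(x_k+s_k)-c_k-A_ks_k\|\le L\|s_k\|^2,$$
$$|f(x_k+s_k)-f(x_k)|\le L\|s_k\|,\quad \|c(x_k+s_k)-c_k\|\le L\|s_k\|,\quad |f(x_k)-m_k(x_k+n_k)|\le L\|n_k\|.$$
As $\|c_k+A_ks_k\|\le v_k$, it follows that
$$h(x_k+s_k)\le h(x_k)-\delta_k^c+Lv_k\|s_k\|^2+\tfrac12L^2\|s_k\|^4. \tag{3.1}$$

Under (1.4), $\varphi$ is finite and continuous, and $\varphi(0+)=0$. Moreover, $\varphi(r)\ge\kappa_\varphi r$ with $\kappa_\varphi=\varphi(\hat\Delta)/\hat\Delta$. Hence, for all $\epsilon>0$,
$$0<\omega(\epsilon)\le\epsilon/\kappa_\varphi^2,\qquad\varphi(\omega(\epsilon))^2\le\epsilon\,\omega(\epsilon). \tag{3.2}$$

Let $\mathcal S$, $\mathcal H$ and $\mathcal C$ denote the sets of successful, $h$-type and $c$-type iterations. The first lemma is essentially contained in Lemmas 1, 2, 10 and 11 of [14].

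**Lemma 1.** *For all $k$ we have $h(x_k)\le H_{k,1}\le u$ and $H_{k,2}>0$. Furthermore,*
$$\sum_{k\in\mathcal H}h(x_k)+\sum_{k\in\mathcal C\cap\mathcal S}\delta_k^c\le\frac{l\,u}{\theta\min(\eta,1-\beta)}.$$

**Proof.** At a feasible point that is not critical, $n_k=0$, $\delta_k^c=0$ and (2.9) holds. Updates therefore occur only at infeasible points, and $h_k^+>0$.

Assume that $h(x_k)\le H_{k,1}$. An $f$-type success preserves this inequality by (2.6)–(2.8). After an update, $h(x_{k+1})\le\max(h_k^+,H_{k,2})$, and both of these numbers belong to $H_{k+1}$.

An $h$-type iteration has $h(x_{k+1})\le\beta H_{k,1}$, so $H_{k,1}-h_k^+\ge\theta(1-\beta)h(x_k)$. A $c$-type success has $H_{k,1}-h_k^+\ge\theta\eta\delta_k^c$. These differences are the decreases in the sum of the entries, which starts at $l\,u$. □

The next lemma describes the iterations away from the feasible set.

**Lemma 2.** *Suppose that A1, A2 and (1.4) hold, and let $\underline v>0$. There is $\kappa_\omega>0$ with the following property for all $\epsilon\in(0,1]$. If $v_k\ge\underline v$ and $\|A_k^Tc_k\|\ge\epsilon$, then the stage containing $k$ is finite and*
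$$\delta_k^c\ge\tau\kappa_t\kappa_c\,\epsilon\,\omega(\kappa_\omega\epsilon). \tag{3.3}$$

**Proof.** Consider an $f$-type iteration $j$ of the stage. If (2.7) holds, then $L\|s_j\|\ge(1-\sqrt\beta)\underline v$. Otherwise (2.8) holds and $h(x_j+s_j)>\beta\underline v^2/2$, so $L\|s_j\|\ge\gamma\beta\underline v^2/2$. Since $\|s_j\|\le\psi(\Delta_j^f)+\Delta_j^f$ and $\psi(0+)=0$, we get $\Delta_j^f\ge d_0$ for a constant $d_0>0$. By Step 3,
$$\Delta^f\ge\mu_0\triangleq\tau\min(d_0,\bar\Delta)$$
throughout the stage.

Now take $\kappa_\omega\le\kappa_\varphi^2\min(\bar\Delta,\psi(\mu_0),\kappa_B^{-2})$ and write $\omega=\omega(\kappa_\omega\epsilon)$. By (3.2), $\omega\le\min(\bar\Delta,\psi(\mu_0),\epsilon/\kappa_B^2)$. Whenever $\Delta_j^c>\tau\omega$, we have $r_j^n\ge\tau\omega$, and (2.5) gives $\delta_j^c\ge\tau\kappa_t\kappa_c\epsilon\omega$. If also $\Delta_j^c\le\omega$, then
$$\|s_j\|^2\le2\omega^2+2\varphi(\omega)^2\le2\kappa_\omega(1+\kappa_\varphi^{-2})\,\epsilon\omega .$$
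The last two terms of (3.1) add up to at most $(L\sqrt{2u}+2L^2\hat\Delta^2)\|s_j\|^2$. For $\kappa_\omega$ small enough, independently of $\epsilon$, this is at most $(1-\eta)\delta_j^c$.

So no $c$-type failure occurs with $\Delta^c\in(\tau\omega,\omega]$, and $\Delta^c>\tau\omega$ throughout the stage. This proves (3.3). The stage is finite because both radii are bounded away from zero. □

As in [14], $\beta$ has to be close to 1. We require
$$\beta\ge1-\eta\kappa_\beta,\qquad\kappa_\beta\triangleq2\kappa_t\kappa_c\kappa_\sigma^2/\kappa_B^2. \tag{3.4}$$
In Lemmas 3–6 we assume A1–A4, (1.4) and (3.4). We also assume, with a view to a contradiction, that for some $\epsilon_0>0$,
$$v_k+\pi_k\ge2\epsilon_0\quad\text{for all }k. \tag{3.5}$$

**Lemma 3.** *There are constants $a>0$, $0<b\le\min(1,\bar\Delta)$ and $\bar v>0$ with*
$$\bar v\le\min\big(\tau b,\ \psi(\tau b),\ \varphi(\bar\Delta)^2/b,\ \tau^2b^3/\kappa_n^2\big),\qquad\varphi(\bar v)\le b, \tag{3.6}$$
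*such that the following statements hold whenever $v_k\le\bar v$.*

*(i) If $\|n_k\|\le br_k^t$, then (2.9) holds and $\eta\delta_k^f\ge ar_k^t$. If in addition $r_k^t\le b$, then $\rho_k^f\ge\eta$.*

*(ii) If $0<v_k\le r_k^n$, then $k\notin\mathcal C\cap\mathcal S$. If in addition $(r_k^t)^2\le bv_k$, then $k\notin\mathcal C$.*

**Proof.** Put $a_0=\kappa_f\epsilon_0\min(1,\epsilon_0/(\kappa_B\hat\Delta))$ and $a=\eta\zeta a_0$. Choose $b\le\min(1,\bar\Delta)$ so small that
$$Lb\le(1-\zeta)a_0,\qquad4Lb\le(1-\eta)\zeta a_0,\qquad8Lb+16L^2b^2\le(1-\eta)\kappa_\beta .$$
Then choose $\bar v$ to satisfy (3.6), $\bar v^2\le2\kappa_h$ and $(1+\kappa_B\kappa_n)\bar v\le\epsilon_0$.

(i) By (3.5), $\chi_k\ge\pi_k-\kappa_B\kappa_nv_k\ge\epsilon_0$, so (2.3) gives $\delta_k^{f,t}\ge a_0r_k^t$. Hence
$$\delta_k^f\ge\delta_k^{f,t}-Lbr_k^t\ge\zeta\delta_k^{f,t}\ge\zeta a_0r_k^t .$$
If $r_k^t\le b$, then $L\|s_k\|^2\le4Lbr_k^t\le(1-\eta)\delta_k^f$, and so $\rho_k^f\ge\eta$.

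(ii) By A4, (2.5) and $\kappa_\sigma\le\kappa_B$, we have $\delta_k^c\ge\kappa_\beta h(x_k)$. By (3.4), the inequality $h(x_k)-h(x_k+s_k)\ge\eta\delta_k^c$ then implies (2.7). This rules out a $c$-type success.

If $(r_k^t)^2\le bv_k$, then $\|s_k\|^2\le2\kappa_n^2v_k^2+2bv_k\le4bv_k$. The last two terms of (3.1) add up to at most $(8Lb+16L^2b^2)h(x_k)\le(1-\eta)\delta_k^c$. Thus (2.7) holds. □

We next exhibit two situations in which the $h$-set cannot change. In the first, the iterate is far below the level $H_{k,2}$.

**Lemma 4.** *There is $\kappa_R>0$ such that, with $R_k=\kappa_RH_{k,2}^{1/4}$, the following holds. If $v_k\le R_k^2$, then the stage containing $k$ ends with an $f$-type success that lowers $f$ by at least $a\tau R_k$.*

**Proof.** Since $H_{k,2}\le u$, we can fix $\kappa_R$ so that $R=R_k$ always satisfies
$$R\le\min\big(b,\varphi(\bar\Delta),\sqrt{\bar v},\tau b/\kappa_n\big),\qquad13L^2R^4\le\min(\beta H_{k,2},\,a\tau R).$$
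Let $j$ be an iteration of the stage with $r_j^t\ge\tau R$. Then $\|n_j\|\le\kappa_nR^2\le br_j^t$, so Lemma 3(i) applies and $j\notin\mathcal H$.

If also $r_j^t\le R$, then $\|s_j\|\le2R$ and $\|c(x_j+s_j)\|\le5LR^2$. Thus $h(x_j+s_j)\le13L^2R^4$. Moreover, $\rho_j^f\ge\eta$, and the step lowers $f$ by at least $a\tau R$. Hence (2.6) or (2.8) holds, and $j$ is an $f$-type success.

The stage starts with $r^t\ge R$. By Remark ii), it follows that $r^t\ge\tau R$ throughout the stage. As $\varphi(0+)=0$, both radii stay away from zero, and the stage is finite.

Suppose that its last iteration $j$ is of $c$-type. Then $v_j>0$, and Lemma 3(ii) gives $r_j^n<v_j\le\bar v$. So $\Delta_j^c<\bar v$ or $\psi(\Delta_j^f)<\psi(\tau b)$. In both cases $r_j^t\le b$. By Lemma 3(i), the step lowers $f$ by at least $a\tau R$. Since $h(x_j+s_j)<h(x_j)\le R^4/2$, condition (2.8) holds, which is a contradiction.

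Therefore $j$ is of $f$-type, and it lowers $f$ by at least $\eta\delta_j^f\ge a\tau R$. □

In the second situation, the violation lies at a scale where $\varphi$ is well below the square root.

**Lemma 5.** *If $0<v_k\le\bar v$ and $\varphi(v_k/\tau)^2\le bv_k$, then the $h$-set is not updated at iteration $k$.*

**Proof.** Write $v=v_k$. We claim that, throughout the stage,
$$\Delta^c\ge v,\qquad\Delta^f\ge\tau b,\qquad r^t\ge\tau\sqrt{bv}. \tag{3.7}$$
This is true at the start of the stage by (3.6). Suppose that it is true at iteration $j$. Then (3.6) gives $r_j^n\ge v$ and $\|n_j\|\le\kappa_nv\le br_j^t$. By Lemma 3, $j$ is neither of $h$-type nor a $c$-type success.

If $j$ is an $f$-type failure, then $\Delta_j^f\ge r_j^t>b\ge\sqrt{bv}$ by Lemma 3(i), and $\Delta^c$ does not change. So (3.7) persists.

If $j$ is a $c$-type failure, Lemma 3(ii) gives
$$\varphi(\Delta_j^c)^2\ge(r_j^t)^2>bv\ge\varphi(v/\tau)^2,$$
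whence $\Delta_j^c>v/\tau$. Also, $\Delta^f$ changes only if it exceeds $\bar\Delta\ge b$. Again (3.7) persists. □

Condition (1.4) provides such scales only along a sequence, which may be very sparse. The key point is that the $h$-set cannot jump over them.

**Lemma 6.** $\inf_kH_{k,2}>0$.

**Proof.** Put $\Lambda=\sqrt{2/(1-\theta)}$. By (1.4), there is $r\in(0,\bar v]$ with $\varphi(r)^2\le b\tau\kappa_R^2r/\Lambda$. Let $w=\tau r/\Lambda$. Then $H_{0,2}=u\ge w^2$.

Suppose that $H_{k,2}\ge w^2>H_{k+1,2}$ for some $k$. Then the $h$-set is updated at iteration $k$, and Lemma 4 gives $v_k>\kappa_R^2w$. Both $H_{k,2}$ and $h_k^+$ are entries of $H_{k+1}$, so $h_k^+<w^2$. Since $h_k^+\ge(1-\theta)v_k^2/2$, we obtain $v_k<\Lambda w=\tau r$. Consequently $v_k\le\bar v$ and
$$\varphi(v_k/\tau)^2\le\varphi(r)^2\le b\kappa_R^2w<bv_k .$$
This contradicts Lemma 5. Hence $H_{k,2}\ge w^2$ for all $k$. □

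We can now extend Theorem 1 of [14] from linear couplings to all couplings that satisfy (1.4).

**Theorem 1.** *Suppose that A1–A4, (1.4) and (3.4) hold. Then Algorithm 1 has at least one of the following outcomes.*

*(O1) It stops at a first order critical point or an infeasible stationary point.*

*(O2) The set $\mathcal C\cap\mathcal S$ is infinite, and along it $A_k^Tc_k\to0$ while $\|c_k\|$ stays away from zero.*

*(O3) Along some subsequence, $c_k\to0$ and $Z_k^Tg_k\to0$.*

Outcome (O2) is the scenario that [14, (3.19)] excludes by hypothesis.

**Proof.** Suppose that none of the outcomes occurs. Then (3.5) holds for some $\epsilon_0$. By Lemma 6, $R_*=\inf_kR_k$ is positive. Put $v_*=R_*^2$.

Stages with $v_k\le v_*$ are finite by Lemma 4, and the others are finite by Lemma 2. So $\mathcal S$ is infinite.

By Lemma 4, updates occur only when $v_k>v_*$. Lemma 1 then shows that $\mathcal H$ is finite. If $\mathcal C\cap\mathcal S$ were infinite, Lemma 1 would give $\delta_k^c\to0$ along it, and (3.3) would force (O2). Hence all late successes are of $f$-type.

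Thus $f(x_k)$ is eventually nonincreasing, and $f(x_k)-f(x_{k+1})\to0$ by A3. By Lemma 4, $v_k>v_*$ for all large $k$. A late success satisfying (2.8) would then lower $f$ by at least $\gamma v_*^2/2$. So all late successes satisfy (2.7). This gives $v_k\to0$, a contradiction. □

## 4 Examples of failure

From now on, the examples have two variables $x=(y,z)$ and one constraint. Neither half of (1.4) can be weakened.

**Theorem 2.** *Suppose that (1.4) fails, and let the parameters of Algorithm 1 be arbitrary. There is a polynomial problem, independent of $\beta$, that satisfies A1–A4 and on which Algorithm 1, with exact steps and exact Hessians, rejects every trial step. None of (O1)–(O3) occurs.*

**Proof.** Suppose first that $\liminf_{r\to0}\varphi(r)^2/r>0$. Then $\varphi(r)^2\ge\delta_0r$ on $(0,\hat\Delta]$ for some $\delta_0>0$. Let $K=2/\min(1,\tau^2\bar\Delta^2,\delta_0)$ and
$$c=1+z+Ky^2,\qquad f=-y+\tfrac12(y^2+z^2)+c/\gamma,\qquad x_0=(0,0).$$
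The least-squares multiplier at $x_0$ is $-1/\gamma$, so $B_0=I$. The trial steps from $x_0$ are $s=(r,-\nu)$, with $r=\min(1,r_k^t)$ and $\nu=\min(1,r_k^n)$.

As long as all earlier iterations are $c$-type failures, we have $\Delta_k^f>\tau\bar\Delta$. Therefore
$$r^2\ge\min(1,\tau^2\bar\Delta^2,\delta_0\Delta_k^c)\ge2\nu/K,$$
and $c(x_0+s)=1-\nu+Kr^2\ge1+Kr^2/2$. Thus $h$ increases. Moreover,
$$f(x_0+s)-f(x_0)\ge-r+\frac{Kr^2}{2\gamma}\ge-\frac{\gamma}{2K}>-\gamma h(x_0+s).$$
So iteration $k$ is another $c$-type failure.

Suppose next that $\psi(0+)>0$. Let $z_0=\min(1,\bar\Delta,\psi(0+))$ and
$$c=z,\qquad f=-y+\tfrac12(y^2+z^2)+2(1-z/z_0)^4,\qquad x_0=(0,z_0).$$
Again $B_0=I$. While $\Delta_k^c=\Delta_0^c$, the trial step is $s=(r,-z_0)$ with $r=\min(1,r_k^t)$. The trial point is feasible, so (2.7) holds. Also $\chi_k=1$ and
$$0<\delta_k^{f,t}=r-\tfrac12r^2<\delta_k^f=\delta_k^{f,t}+\tfrac12z_0^2\le1 .$$
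Hence the iteration is of $f$-type. The actual reduction is $\delta_k^f-2<0$, so the iteration fails and $\Delta^c$ is unchanged.

In both problems, $\|\nabla c\|\ge1$ everywhere, $f$ is bounded below on $\{h\le u\}$, and the trial points are bounded. So A1–A4 hold. The point $x_0$ is infeasible and is not stationary for $h$. □

Without any coupling, failure needs no special construction.

**Example.** Take $\varphi=\psi\equiv\infty$, $B_0=I$ and exact steps. Consider Powell's illustration of the Maratos effect [10, Section 15.5],
$$f=2(y^2+z^2-1)-y,\qquad c=y^2+z^2-1 .$$
Let $x_0=\varrho(\cos\vartheta,\sin\vartheta)$, $\varrho>0$, lie in the open set
$$\cos\vartheta>0,\qquad 0<|\sin\vartheta|<\tau\bar\Delta,\qquad0<c_0<\tfrac14\sin^2\vartheta .$$
While $\Delta_k^f>\tau\bar\Delta$, the steps are
$$t_k=\sin\vartheta\,(\sin\vartheta,-\cos\vartheta),\qquad n_k=-\nu(\cos\vartheta,\sin\vartheta),\qquad 0<\nu\le c_0/(2\varrho).$$
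It follows that $c(x_0+s_k)\ge\sin^2\vartheta>c_0$ and
$$f(x_0+s_k)-f(x_0)\ge2(\sin^2\vartheta-c_0)-\sin^2\vartheta>0 .$$
So every iteration is a $c$-type failure, and $\Delta_k^f$ never falls to $\tau\bar\Delta$. Here $\Delta_k^c\to0$ while $t_k$ is constant, so (1.2) is violated for every $\kappa_s$.

The experiments in [14] use $B_0=I$, $\tau=0.5$, $\bar\Delta=10^{-4}$ and dogleg steps, which coincide with the steps above. For $\sin\vartheta=4\cdot10^{-5}$ the stopping test of [14] is not met, and the method as described there never terminates.

## 5 Worst-case complexity

Let $N(\epsilon)$ be the number of successful iterations before the first iterate with
$$\|c_k\|\le\tfrac12\qquad\text{or}\qquad\|A_k^Tc_k\|\le\epsilon, \tag{5.1}$$
and let $N(\epsilon)=\infty$ if there is no such iterate. For $\epsilon\le\frac12$, every $\epsilon$-feasible point satisfies (5.1). Lower bounds on $N(\epsilon)$ therefore apply also to the search for an approximate critical point of (1.1).

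For $M>0$, consider the problem
$$\min\ -2\epsilon z\quad\text{s.t.}\quad 1+2\epsilon z+\tfrac12My^2=0. \tag{5.2}$$
It has a unique solution, and its constraint gradient never vanishes. Put
$$d=2\epsilon/M,\qquad W=\sqrt{y^2+d^2},\qquad p=y/W,\qquad q=d/W,$$
so that $\nabla c=MW(p,q)$. By symmetry it suffices to describe steps from points with $y\ge0$. There, a normal step of length $\nu$ and a tangential step of length $r$ in the direction of descent add up to
$$s=-\nu(p,q)+r(-q,p). \tag{5.3}$$
This step changes $y$ by $-\sigma$, where $\sigma\triangleq\nu p+rq$.

A general acceptance rule may let $h$ rise and fall, so $h$ does not measure progress. We use instead the potential
$$\Phi(y,z)\triangleq z+\tfrac12\sqrt{y^2+d^2}.$$

**Lemma 7.** *Every step (5.3) with $\nu,r\ge0$ satisfies $\Phi(x+s)\ge\Phi(x)-\nu$. If $r\ge8\nu$ and $r^2\ge8d\nu$, then $\Phi(x+s)\ge\Phi(x)$.*

**Proof.** Let $W^+$ be the value of $W$ at $x+s$, and put $E=W^+-W+p\sigma$. By convexity, $E\ge0$. We have $(W^+)^2-(W-p\sigma)^2=q^2\sigma^2$ and $W^+\le W+\sigma$. Hence
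$$E\ge\frac{q^2\sigma^2}{2W+\sigma}.$$
Since $q+\frac12p^2=1-\frac12(1-q)^2\le1$,
$$\Phi(x+s)-\Phi(x)=rp\big(1-\tfrac12q\big)-\nu\big(q+\tfrac12p^2\big)+\tfrac12E\ \ge\ \tfrac12rp-\nu+\tfrac12E .$$
This proves the first claim. It also proves the second when $\nu=0$ or $p\ge\frac14$.

In the remaining case, $q^2>\frac{15}{16}$ and so $q^5>\frac34$. The lower bound on $E$ increases with $\sigma$. Using $\sigma\ge rq$ and $W=d/q$, we find
$$E\ge\frac{q^5r^2}{2d+r}\ge\frac34\Big(\frac{2d}{r^2}+\frac1r\Big)^{-1}\ge\frac34\cdot\frac{8\nu}3=2\nu. \qquad\square$$

The following theorem makes no reference to the $h$-set.

**Theorem 3.** *Suppose that $\varphi(r)\ge8r$ for all small $r$, and let $u\ge1$ and $\mu>0$. There is $M\ge16$ such that the following holds for all $\epsilon\in(0,\frac12]$. Apply any method to (5.2), starting from $(y_0,0)$ with $|y_0|\le d$. Assume that, until (5.1) holds,*

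*(a) $0<\Delta_k^c\le\hat\Delta$ and $\Delta_k^f\ge\mu$;*

*(b) $n_k$ is a multiple in $[0,1]$ of the least-norm Gauss–Newton step, and $\|n_k\|\le\Delta_k^c$;*

*(c) $t_k$ has length $\min(\Delta_k^f,\varphi(\Delta_k^c))$ and minimizes $g_k^Tt$ among the vectors of that length with $A_kt=0$;*

*(d) $x_{k+1}\in\{x_k,\ x_k+n_k+t_k\}$ and $h(x_{k+1})\le u$.*

*Then*
$$N(\epsilon)\ge\frac1{4\epsilon\,\omega(16\epsilon/M)}\ge\frac1{4\epsilon\,\omega(\epsilon)}. \tag{5.4}$$
*In particular, if $\liminf_{r\to0}\varphi(r)^2/r>0$, then for all small $\epsilon$ no such method ever satisfies (5.1).*

**Proof.** Choose $r_1\le\min(\hat\Delta,\mu/8)$ such that $\varphi(r)\ge8r$ on $(0,r_1]$. Let
$$M=\max\big(16,\ 1/r_1,\ 3\sqrt{2u}/r_1^2\big).$$
Then $d\le r_1$ and $h(x_0)\le1$.

Consider an accepted step from a point with $c>\frac12$ and, without loss of generality, $y\ge0$. It has the form (5.3); if $y=0$, this is so after a reflection. By (b), $\nu MW\le c(x)$, and so
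$$c(x+s)=c(x)-\nu MW+\tfrac12M\sigma^2\ge\tfrac12M\sigma^2. \tag{5.5}$$
By (d) and the choice of $M$, we get $\sigma<r_1$. Since $p+q\ge1$, it follows that $\min(\nu,r)<r_1$.

If $\Delta^c\le r_1$, then $r\ge8\Delta^c$. If $\Delta^c>r_1$, then $r\ge8r_1$, which forces $\nu<r_1$. In both cases
$$\nu\le r_1,\qquad r\ge8\nu. \tag{5.6}$$

If $\Delta^c>\omega(8d)$, then $r^2\ge\min(\mu^2,8d\Delta^c)\ge8d\nu$, and $\Phi$ does not decrease, by Lemma 7. Otherwise $\Phi$ decreases by at most $\nu\le\omega(8d)$. So no accepted step lowers $\Phi$ by more than $\omega(8d)=\omega(16\epsilon/M)$.

While $c>\frac12$, we have $\|A^Tc\|=MWc>\epsilon$. Hence (5.1) first holds at a point with $c\le\frac12$. At such a point,
$$z\le-\frac1{4\epsilon}-\frac{y^2}{2d},\qquad W\le d+\frac{y^2}{2d},$$
and therefore $\Phi\le\frac d2-\frac1{4\epsilon}$. Since $\Phi(x_0)\ge\frac d2$, inequality (5.4) follows.

Finally, suppose that $\liminf_{r\to0}\varphi(r)^2/r>0$. Then $\omega(\epsilon)=0$ for small $\epsilon$, and $\Phi$ never decreases. □

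**Remarks.** i) The objective of (5.2) is linear, so its linear model is exact. Condition (a) therefore holds whenever $\Delta^f$ drops below a fixed floor only in response to an inaccurate model of $f$. Condition (d) allows the $h$-set, a funnel, or a filter or merit function with an upper bound on $h$. The radius $\Delta^c$ may be chosen with full knowledge of the problem.

ii) The difficulty is not caused by growing derivatives. The proof gives $|y_k|\le r_1$, and $f\ge1-\sqrt{2u}$ on $\{h\le u\}$. These bounds do not depend on $\epsilon$.

iii) The theorem does not cover methods that sometimes drop the tangential step, as those of [5, 8] do, or that add second-order corrections.

Algorithm 1 attains the bound (5.4), up to constants, and exact Hessians do not allow it to do better.

**Theorem 4.** *Suppose that (1.4) holds.*

*(i) Under A1–A3, Algorithm 1 satisfies*
$$N(\epsilon)\le\frac{C}{\epsilon\,\omega(\kappa_\omega\epsilon)}\quad\text{for all }\epsilon\in(0,1].$$
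*The constants $C,\kappa_\omega>0$ depend only on $\kappa_B$, $m$, $f(x_0)-f_{\rm low}$, $\kappa_c$, $\kappa_t$, $\varphi$, $\psi$ and the parameters.*

*(ii) Suppose also that $\varphi(r)\ge8r$ for small $r$. For every small $\epsilon$ there is a $C^\infty$ problem in two variables on which Algorithm 1, with exact steps and exact Hessians, has $N(\epsilon)\ge1/(4\epsilon\,\omega(\epsilon))$. Until (5.1) holds, A1–A3 are satisfied with constants independent of $\epsilon$.*

**Proof.** (i) Apply Lemma 2 with $\underline v=\frac12$. Before (5.1) holds, every stage is finite. By Lemma 1 and (3.3), the number $U$ of updates is $O(1/(\epsilon\,\omega(\kappa_\omega\epsilon)))$.

Each of these iterations raises $f$ by at most $2L\hat\Delta$, and the other successes lower $f$. An $f$-type success satisfying (2.8) lowers $f$ by at least $\gamma/8$, unless it is the last success counted. The number of such successes is thus at most
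$$1+8\big(f(x_0)-f_{\rm low}+2L\hat\Delta U\big)/\gamma .$$
The remaining successes satisfy (2.7). Because $\frac18<h(x_k)\le u$, at most $1+\log(8u)/\log(1/\beta)$ of them follow one another. Hence $N(\epsilon)=O(U+1)$, which proves (i).

(ii) Take $c$ from (5.2), with the $M$ of Theorem 3 for $\mu=\tau\bar\Delta$, and let $x_0=0$. Define an auxiliary run as follows. The normal steps are exact, the tangential steps are those of Theorem 3(c), and every iteration is handled by the rules for the $c$-type. Theorem 3 applies to this run.

We claim that $|y_k|\le d$ until (5.1) holds. If $|y|\le d$, then $q\ge1/\sqrt2$ and $MW\le2\sqrt2\,\epsilon$. By (5.6), an accepted step has $\sigma\ge4\sqrt2\,\nu$. It also lowers $c$, so (5.5) gives
$$\tfrac12M\sigma^2<\nu MW\le\tfrac12\epsilon\sigma .$$
Thus $\sigma<d/2$. The step is directed towards the axis $y=0$, so the claim follows.

The second part of the proof of Lemma 2 uses only a floor on $\Delta^f$ and bounds on $c$ and its derivatives. It shows that each stage of the auxiliary run is finite and lowers $h$ by a fixed amount. So the set $X$ of iterates that precede (5.1) is finite. Its points are visited in order of strictly decreasing $h$, so each belongs to just one stage.

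Let $4\sqrt2\,\epsilon\hat\Delta<1-\sqrt\beta$. By (5.5), every trial step from $x\in X$ has
$$c(x+s)\ge c(x)-2\sqrt2\,\epsilon\hat\Delta>\sqrt\beta\,c(x).$$
Hence (2.7) fails and $h(x+s)>\beta/8$.

Now choose a $C^\infty$ function $f$ with compact support such that, at every $x\in X$, the Hessian $\nabla^2f(x)$ vanishes and $-\nabla f(x)$ is a positive multiple of the tangential direction used there. Scale $f$ so that $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $\gamma\beta/16$. Then (2.8) fails for every trial step from $X$.

On $X$ the least-squares multiplier is zero, so the exact Hessian is $B_k=0$. The tangential subproblem then has a unique solution, which is the step of the auxiliary run. Thus every iteration is of $c$-type, and Algorithm 1 reproduces the auxiliary run. The bound follows from (5.4). □

**Corollary 1.** *Suppose that (1.4) holds. Consider the worst case of $N(\epsilon)$ for Algorithm 1 over the problems satisfying A1–A3 until (5.1) holds, with fixed and sufficiently large constants.*

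*(i) If $\varphi(r)=\kappa r^\alpha$, with either $\frac12<\alpha<1$ and $\kappa>0$, or $\alpha=1$ and $\kappa\ge8$, it is $\Theta(\epsilon^{-2\alpha/(2\alpha-1)})$.*

*(ii) If $\varphi(r)^2=r/(1+\log(\hat\Delta/r))$, it is $\exp(\Theta(1/\epsilon))$.*

*(iii) It is $O(\epsilon^{-2})$ if and only if $\varphi(r)=O(r)$ as $r\to0$.*

**Proof.** For small $\epsilon$, we have $\omega(\epsilon)=(\epsilon/\kappa^2)^{1/(2\alpha-1)}$ in case (i) and $\omega(\epsilon)=\hat\Delta\exp(1-1/\epsilon)$ in case (ii). Both claims follow from Theorem 4.

If $\varphi(r)\le Kr$, then $\omega(\epsilon)\ge\min(\hat\Delta,\epsilon/K^2)$, and Theorem 4(i) gives $O(\epsilon^{-2})$. Otherwise $\varphi(r)/r\to\infty$ as $r\to0$. By (3.2), $\omega=\omega(\epsilon)$ then satisfies $\omega/\epsilon\le(\omega/\varphi(\omega))^2\to0$. Theorem 4(ii) shows that the worst case is not $O(\epsilon^{-2})$. □

## 6 Conclusions

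For couplings of the form (1.3), we have determined how independent the two trust regions of [14] can be. The convergence theorem needs only that the bound on the normal step tends to zero with $\Delta^f$, and that the bound on the tangential step is $o(\sqrt{\Delta^c})$ along some sequence of radii. Neither requirement can be relaxed.

Every bound on the tangential step that is looser than linear worsens the order of the worst-case cost of reaching (5.1). For the methods covered by Theorem 3, no acceptance rule avoids this loss. The linear couplings in use are therefore much stronger than convergence requires, but their bound on the tangential step is the loosest that keeps the order $\epsilon^{-2}$. Our upper bound counts successful iterations up to (5.1) only, and does not address the subsequent approach to optimality.
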